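# A two-level double inertial subgradient extragradient method for possibly unsolvable variational inequalities in Banach spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Strong convergence theorems for extragradient methods usually assume that the variational inequality has a solution. We treat problems that may have none. Let $A$ be a Lipschitz operator on a 2-uniformly convex and uniformly smooth Banach space, let $C$ be closed and convex, and let $v$ be the element of least norm in the closed convex hull of the range of $A+N_C$. Our method estimates $v$ and shifts the operator by the estimate. Suppose that $A-v$ is monotone, or pseudomonotone and weakly sequentially continuous, and that the problem for $A-v$ is solvable. Then, with suitably coupled parameters, the iterates converge in norm to the point of least norm among the points of least residual. If the original problem is solvable, then $v=0$ and the limit is its minimum-norm solution. For monotone $A$ no existence hypothesis is needed: the estimates converge to $v$, and the iterates converge if the least residual is attained and tend to infinity otherwise. In $\ell_r$, $1<r\le2$, our coupling condition is necessary as well as sufficient for this method.

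**Keywords.** Variational inequality, subgradient extragradient method, inertial terms, least residual, strong convergence, Banach space.

## 1. Introduction

Variational inequalities arose in unilateral problems of mechanics and now serve as models of equilibrium in networks, markets and games. Such a model need not have an equilibrium, and this is often not known before the computation starts. It is then useful to have a method that finds a solution when there is one and a best substitute when there is none.

Let $C$ be a nonempty closed convex subset of a real Banach space $E$, and let $A:E\to E^*$. The variational inequality problem is to find $x\in C$ such that
$$\langle y-x,Ax\rangle\ge0\qquad\text{for all }y\in C.\tag{1.1}$$
Its solution set is denoted by $VI(C,A)$. With $N_C$ the normal cone, (1.1) reads $0\in(A+N_C)x$. The *residual* of $x\in C$ is $\operatorname{res}(x)=\operatorname{dist}(0,(A+N_C)x)$.

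Censor, Gibali and Reich [8] introduced the subgradient extragradient method in Hilbert spaces. Cai et al. [7] carried it to 2-uniformly convex spaces, Ma [13] gave a self-adaptive step size in that setting, and Yao, Iyiola and Shehu [24] introduced two inertial terms in Hilbert spaces. Ugwunnadi, Harbau, Ezugorie and Ezugorie [21] combined these features in the iteration
$$\begin{cases}
Jz_n=Jx_n+\delta_n(Jx_n-Jx_{n-1}),\qquad Jw_n=Jx_n+\theta_n(Jx_n-Jx_{n-1}),\\
y_n=\Pi_CJ^{-1}(Jw_n-\lambda_nAw_n),\qquad u_n=\Pi_{T_n}J^{-1}(Jw_n-\lambda_nAy_n),\\
Jx_{n+1}=(1-\beta_n)Jz_n+\beta_n(1-\alpha_n)Ju_n,
\end{cases}\tag{1.2}$$
where $T_n$ is a half-space containing $C$. Their Theorem 3.6 asserts strong convergence when $A$ is Lipschitz, pseudomonotone and weakly sequentially continuous and $VI(C,A)\neq\emptyset$. The limit in their proof is the solution of least norm. The iteration evaluates $A$ outside $C$, and the proof uses uniform continuity of $J$ on bounded sets. We therefore take $A$ to be defined on $E$ and $E$ to be uniformly smooth.

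Other work weakens pseudomonotonicity to the Minty condition [9, 20] or the weak Minty condition [1, 10]. These conditions still entail solvability.

Unsolvable problems have been studied mainly in Hilbert spaces. Pazy [17] showed that normalized iterates of a nonexpansive map identify its minimal displacement vector. Applegate et al. [3] and Park and Ryu [16] use this vector to detect infeasibility, with rates. Wang, Xiu and Zhang [22] gave an extragradient method in $\mathbb R^n$ that diverges exactly when there is no solution. Bauschke, Hare and Moursi [4] defined generalized solutions through a minimal perturbation of the problem; see also [14]. For Douglas–Rachford splitting in convex minimization, weak convergence to such a solution is proved under additional assumptions in [5]. We know of no earlier explicit iteration that converges strongly to a point of least residual of a general Lipschitz monotone variational inequality whenever such a point exists, even in Hilbert space.

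The difficulty is that the minimal perturbation $v$ is unknown, and an arbitrarily small error in $v$ can make the perturbed problem unsolvable. We use a modification of (1.2) twice. A first run estimates $v$. A second run, with stronger regularization, treats the operator shifted by this estimate. Under Assumption 3.1 we prove the following.

- Suppose that $A-v$ is monotone, or pseudomonotone and weakly sequentially continuous, and that $VI(C,A-v)\ne\emptyset$. Under the coupling condition (3.1), the iterates converge strongly to the least-norm minimizer of the residual. The problems of [21, Theorem 3.6] form the case $v=0$.
- For every Lipschitz monotone $A$, the estimates converge to $v$, and the iterates are asymptotic to a minimizing sequence for the residual. They tend to infinity if the residual has no minimizer.
- If $A$ is monotone, or pseudomonotone and weakly sequentially continuous, the first runs stay bounded exactly when (1.1) is solvable.
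- In $\ell_r$, $1<r\le2$, condition (3.1) cannot be weakened for this method.

Neither $v$ nor the Lipschitz constant has to be known. The regularization is that of Browder and Tikhonov [6], and the one-step estimate is of mirror-prox type [15]. Reading $v$ from the growth of the iterates is Pazy's idea. Regularizing twice is a familiar way to approximate the generalized inverse of a linear operator.

Section 2 collects the tools. Section 3 contains the algorithm and the main theorem. Section 4 gives examples and the necessity result.

## 2. Preliminaries

Throughout, $E$ is 2-uniformly convex and uniformly smooth. The normalized duality mapping $J:E\to E^*$ is then a homogeneous bijection, uniformly continuous on bounded sets. Put
$$\rho_E(t)=\sup\Big\{\tfrac12\big(\|x+ty\|+\|x-ty\|\big)-1:\|x\|=\|y\|=1\Big\},\qquad \omega(t)=t+\frac{\rho_E(t)}t .$$
Uniform smoothness means that $\omega(t)\to0$ as $t\downarrow0$. We use two facts from [12, Section 1.e]. First, $\rho_E(Kt)=O(\rho_E(t))$ as $t\downarrow0$, for each $K\geq1$. Second, $\rho_E(t)\le t^r/r$ in $\ell_r$ and $L^r$ for $1<r\le2$. In these spaces $\omega(t)\le2t^{r-1}$ for $t\le1$.

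Following Alber [2], set
$$V(x,f)=\|x\|^2-2\langle x,f\rangle+\|f\|^2\ge0,\qquad\phi(x,y)=V(x,Jy).$$
The generalized projection $\Pi_Fx$ onto a nonempty closed convex set $F$ is the minimizer of $\phi(\cdot,x)$ on $F$. The following properties are standard [2, 23].

- **(P1)** There is $c\in(0,1]$ with $c\|x-y\|^2\le\phi(x,y)\le(\|x\|+\|y\|)^2$.
- **(P2)** $\phi(x,y)=\phi(x,z)+\phi(z,y)+2\langle x-z,Jz-Jy\rangle$.
- **(P3)** $V(x,\cdot)$ is convex.
- **(P4)** $y=\Pi_Fx$ if and only if $y\in F$ and $Jx-Jy\in N_F(y)$. Moreover, $\phi(p,\Pi_Fx)\le\phi(p,x)$ for $p\in F$.

Let $A:E\to E^*$ be continuous and write $M=A+N_C$, with $Mx=\emptyset$ for $x\notin C$. For $f\in E^*$ put
$$S_f=\{x\in C:f\in Mx\}=VI(C,A-f).$$
Let $\mathcal R$ be the closed convex hull of the range of $M$, and let $v$ be its unique element of least norm. Then $\operatorname{res}(x)\ge\|v\|$, with equality exactly when $x\in S_v$. If (1.1) is solvable, then $v=0$ and $S_v=VI(C,A)$.

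An operator $B$ is *pseudomonotone on $C$* if, for $x,y\in C$, the inequality $\langle y-x,Bx\rangle\ge0$ implies $\langle y-x,By\rangle\ge0$. We call $B$ **admissible** if it is monotone on $C$, or if it is pseudomonotone and weakly sequentially continuous on $C$.

We call $(p,a)\in C\times E^*$ a **Minty pair** if
$$\langle y-p,Ay-a\rangle\ge0\qquad\text{for all }y\in C.$$
Replacing $y$ by $p+t(y-p)$ and letting $t\downarrow0$ shows that then $p\in S_a$. The converse holds if $A-a$ is pseudomonotone on $C$, and in that case $S_a$ is closed and convex. If $A$ is monotone on $C$, every point of the graph of $M$ is a Minty pair.

**Lemma 2.1** ([18, 19]). *If $A$ is monotone on $C$, then $M$ is maximal monotone, $M+\varepsilon J$ is surjective for every $\varepsilon>0$, and the closure of the range of $M$ is convex.*

For monotone $A$ it follows that $\inf\operatorname{res}=\|v\|$. Thus $S_v$ is exactly the set of minimizers of the residual, which may be empty.

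**Lemma 2.2** ([11]). *If $F\subset E$ is the convex hull of finitely many points, then $VI(F,A)\ne\emptyset$.*

**Lemma 2.3.** *For $b\in\mathcal R$ and $t>0$,*
$$t\|b-v\|\le2\|b\|\rho_E(t)+2(\|b\|-\|v\|).$$

*Proof.* Let $x,y$ be unit vectors. Since $\|v\|\le\|b\|$,
$$\langle x,b+v\rangle+t\langle y,b-v\rangle=\langle x+ty,b\rangle+\langle x-ty,v\rangle\le2\|b\|(1+\rho_E(t)).$$
Take the supremum over $x$ and $y$. As $(b+v)/2\in\mathcal R$, we have $\|b+v\|\ge2\|v\|$, and the claim follows. ∎

The next lemma is a standard closedness property. We include a proof that uses pseudomonotonicity only on $C$.

**Lemma 2.4.** *Let $A-f$ be admissible. If $y_k\rightharpoonup y$, $f_k\in My_k$ and $f_k\to f$, then $y\in S_f$.*

*Proof.* Put $B=A-f$. We have $y\in C$, and for every $x\in C$,
$$\langle x-y_k,By_k\rangle\ge\langle x-y_k,f_k-f\rangle\to0.\tag{2.1}$$
If $B$ is monotone, (2.1) gives $\langle x-y,Bx\rangle\ge0$. So $(y,f)$ is a Minty pair and $y\in S_f$.

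In the other case, suppose that $d=\langle y-x,By\rangle>0$ for some $x\in C$. Put $x_t=x+t(y-x)$ for $0<t<1$. By (2.1) and weak continuity,
$$\liminf_k\langle x_t-y_k,By_k\rangle\ge td>0.$$
Pseudomonotonicity gives $\langle x_t-y_k,Bx_t\rangle\ge0$ for large $k$. Hence $(1-t)\langle x-y,Bx_t\rangle\ge0$. Dividing by $1-t$ and letting $t\uparrow1$ gives $d\le0$, a contradiction. ∎

## 3. Main results

**Assumption 3.1.**

- **(A1)** $C$ is a nonempty closed convex subset of a 2-uniformly convex and uniformly smooth real Banach space $E$.
- **(A2)** $A:E\to E^*$ is $L$-Lipschitz for some $L>0$.
- **(A3)** $\Lambda>0$, $\beta\in(0,1]$ and $\mu\in(0,c)$, where $c$ is the constant in (P1).
- **(A4)** $\varepsilon_k,\eta_k\in(0,1)$, $\varepsilon_k\to0$ and $\eta_k\to0$.

Where stated, we also require the coupling condition
$$\omega(\varepsilon_k)/\eta_k\to0.\tag{3.1}$$
It holds, for instance, if $\eta_k=\min\{1/2,\sqrt{\omega(\varepsilon_k)}\}$.

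The basic procedure differs from (1.2) in two main respects. It allows a shift $s$, and its anchoring factor acts inside both projections.

**Procedure $\operatorname{Run}(\varepsilon,s,\xi_0)$.** The data are $\varepsilon\in(0,1)$, $s\in E^*$ and $\xi_0\in E$. Set $\xi_{-1}=\xi_0$, $P_0=1$ and $n=0$. The step size $\lambda_0$ is the last one computed in the preceding run, or $\Lambda$ if there is no preceding run.

*Step 1.* Choose real numbers $\delta_n,\theta_n$ with $\max\{|\delta_n|,|\theta_n|\}\,\|J\xi_n-J\xi_{n-1}\|\le\varepsilon^2$. Compute
$$Jz_n=J\xi_n+\delta_n(J\xi_n-J\xi_{n-1}),\qquad Jw_n=J\xi_n+\theta_n(J\xi_n-J\xi_{n-1}).$$

*Step 2.* With $\kappa_n=(1+\lambda_n\varepsilon)^{-1}$, compute
$$\begin{cases}
y_n=\Pi_CJ^{-1}\big(\kappa_n[Jw_n-\lambda_n(Aw_n-s)]\big),\\
\nu_n=Jw_n-\lambda_n(Aw_n-s)-\kappa_n^{-1}Jy_n,\\
T_n=\{x\in E:\langle x-y_n,\nu_n\rangle\le0\},\\
u_n=\Pi_{T_n}J^{-1}\big(\kappa_n[Jw_n-\lambda_n(Ay_n-s)]\big).
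\end{cases}$$

*Step 3.* Choose $\beta_n\in[\beta,1]$ and set
$$J\xi_{n+1}=(1-\beta_n)Jz_n+\beta_nJu_n,\qquad\gamma_n=\beta_n(1-\kappa_n),\qquad P_{n+1}=(1-\gamma_n)P_n.$$
With $\Delta_n=\|w_n-y_n\|^2+\|u_n-y_n\|^2$, set
$$\lambda_{n+1}=\begin{cases}\min\Big\{\lambda_n,\dfrac{\mu\Delta_n}{2\langle u_n-y_n,Aw_n-Ay_n\rangle}\Big\},&\text{if }\langle u_n-y_n,Aw_n-Ay_n\rangle>0,\\ \lambda_n,&\text{otherwise.}\end{cases}$$

*Step 4.* If $P_{n+1}(1+\|\xi_0\|^2)\le\varepsilon^4$, put $N=n+1$ and return $\xi_N$. Otherwise increase $n$ by one and go to Step 1.

**Algorithm 3.2.** Choose $q_0,x_0\in E$. For $k=1,2,\dots$ compute
$$q_k=\operatorname{Run}(\varepsilon_k,0,q_{k-1}),\qquad s_k=-\varepsilon_kJq_k,\qquad x_k=\operatorname{Run}(\eta_k,s_k,x_{k-1}).$$
We call these the *first run* and the *second run* of stage $k$.

Since $2\langle u_n-y_n,Aw_n-Ay_n\rangle\le L\Delta_n$, all step sizes lie in $[\lambda_*,\Lambda]$, where $\lambda_*=\min\{\Lambda,\mu/L\}$. Hence
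$$\gamma_*\varepsilon\le\gamma_n<1,\qquad\gamma_*=\frac{\beta\lambda_*}{1+\Lambda},\tag{3.2}$$
and every run terminates.

Put $\sigma=(c-\mu)/2$, and call a run *regular* if $c-\mu\lambda_n/\lambda_{n+1}\ge\sigma$ at all its steps. The step sizes of all runs, taken in order, form a nonincreasing sequence with a positive limit. So all but finitely many runs are regular.

By (P4), $\nu_n\in N_C(y_n)$, and therefore $C\subset T_n$. Also by (P4),
$$\nu_n':=Jw_n-\lambda_n(Ay_n-s)-\kappa_n^{-1}Ju_n\in N_{T_n}(u_n)\subset\mathbb R_+\nu_n.$$
Thus $b_n:=Ay_n+\nu_n'/\lambda_n$ belongs to $My_n$, and
$$Ju_n=\kappa_n\big[Jw_n-\lambda_n(b_n-s)\big].\tag{3.3}$$

We begin with an estimate for one step.

**Lemma 3.3.** *Consider a regular run and a point $p\in C$. Put $\psi_n=\phi(p,\xi_n)^{1/2}$, $\tau=2\varepsilon^2/\sqrt c$ and*
$$G_n(p)=\|p\|^2-\|y_n\|^2-\frac2\varepsilon\langle y_n-p,Ay_n-s\rangle-\frac{\sigma\Delta_n}{\Lambda\varepsilon}.$$
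*Then*
$$\psi_{n+1}^2\le(1-\gamma_n)(\psi_n+\tau)^2+\gamma_nG_n(p).\tag{3.4}$$

*Proof.* We omit the index $n$. The function $H(x)=\phi(x,w)+\lambda\varepsilon\|x\|^2$ satisfies
$$H(x)=H(x')+2\langle x-x',\kappa^{-1}Jx'-Jw\rangle+\kappa^{-1}\phi(x,x').$$
Apply this to $(x,x')=(p,u)$ and to $(x,x')=(u,y)$. Since $\langle p-u,\nu'\rangle\le0$ and $\langle u-y,\nu\rangle\le0$, we get
$$H(p)\ge H(u)-2\lambda\langle p-u,Ay-s\rangle+\kappa^{-1}\phi(p,u),$$
$$H(u)\ge H(y)-2\lambda\langle u-y,Aw-s\rangle+\phi(u,y).$$
Adding these inequalities gives
$$\begin{aligned}\kappa^{-1}\phi(p,u)\le{}&\phi(p,w)+\lambda\varepsilon(\|p\|^2-\|y\|^2)-2\lambda\langle y-p,Ay-s\rangle\\&+2\lambda\langle u-y,Aw-Ay\rangle-\phi(y,w)-\phi(u,y).\end{aligned}$$
By the step size rule, (P1) and regularity, the second line is at most $-\sigma\Delta$. As $\kappa\lambda\varepsilon=1-\kappa$ and $\lambda\le\Lambda$,
$$\phi(p,u)\le\kappa\,\phi(p,w)+(1-\kappa)G(p).\tag{3.5}$$

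Next, (P2), (P1) and Step 1 give
$$\phi(p,w)\le\psi^2+2\varepsilon^2\|w-p\|\le\psi^2+\tau\,\phi(p,w)^{1/2}.$$
Hence $\phi(p,w)^{1/2}\le\psi+\tau$. The same bound holds for $z$. By (P3),
$$\psi_{n+1}^2\le(1-\beta_n)\phi(p,z_n)+\beta_n\phi(p,u_n).$$
Inserting (3.5) and the two bounds proves (3.4). ∎

**Lemma 3.4.** *Let $K=4/(\gamma_*\sqrt c)$. Consider a regular run, a point $p\in C$ and a number $Q\ge0$ such that $G_n(p)\le Q$ for all $n<N$. Then*
$$\psi_n\le(P_n\psi_0^2+Q)^{1/2}+K\varepsilon\qquad(0\le n\le N),\tag{3.6}$$
$$\psi_N\le\sqrt Q+\varepsilon^2(1+\|p\|)+K\varepsilon.\tag{3.7}$$
*If $(p,a)$ is a Minty pair, one may take $Q=V\big(p,(s-a)/\varepsilon\big)$.*

*Proof.* Put $R_n=(P_n\psi_0^2+Q)^{1/2}$, so that $R_{n+1}^2=(1-\gamma_n)R_n^2+\gamma_nQ$. Inequality (3.6) holds for $n=0$. If it holds for $n$, then (3.4) and the triangle inequality in $\mathbb R^2$ give
$$\psi_{n+1}\le R_{n+1}+\sqrt{1-\gamma_n}\,(K\varepsilon+\tau)\le R_{n+1}+K\varepsilon-\tfrac12\gamma_nK\varepsilon+\tau .$$
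By (3.2), $\frac12\gamma_nK\varepsilon\ge\tau$. This proves (3.6).

By (P1) and Step 4,
$$P_N\psi_0^2\le P_N(1+\|\xi_0\|^2)(1+\|p\|^2)\le\varepsilon^4(1+\|p\|^2),$$
which gives (3.7).

Finally, let $(p,a)$ be a Minty pair and $g=(s-a)/\varepsilon$. Then
$$G_n(p)\le\|p\|^2-\|y_n\|^2+2\langle y_n-p,g\rangle=V(p,g)-V(y_n,g)\le V(p,g).\qquad∎$$

The next lemma shows that the first runs estimate $v$.

**Lemma 3.5.** *Suppose that Assumption 3.1 holds.*

*(a) If $(p,a)$ is a Minty pair, then*
$$\|s_k\|^2-\|a\|^2\le2\varepsilon_k\langle p,a-s_k\rangle+O(\varepsilon_k^2).\tag{3.8}$$

*(b) If $(p,v)$ is a Minty pair for some $p$, then $\|s_k-v\|=O(\omega(\varepsilon_k))$.*

*(c) If $A$ is monotone on $C$, then $s_k\to v$.*

*Proof.* (a) Write $\varepsilon=\varepsilon_k$ and take $k$ large. Since $Jq_k=-s_k/\varepsilon$, Lemma 3.4 gives
$$V(p,-s_k/\varepsilon)^{1/2}\le V(p,-a/\varepsilon)^{1/2}+O(\varepsilon).$$
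The first term on the right is $O(1/\varepsilon)$. Squaring gives $V(p,-s_k/\varepsilon)\le V(p,-a/\varepsilon)+O(1)$, and multiplying by $\varepsilon^2$ gives (3.8). In particular, $\{s_k\}$ is bounded and $\limsup\|s_k\|\le\|a\|$.

For (b) and (c) we first show that $s_k$ is close to $\mathcal R$. In both cases a Minty pair exists, so $\{s_k\}$ is bounded. In a first run $s=0$, and (3.3) gives
$$J\xi_{n+1}=(1-\gamma_n)J\xi_n-\frac{\gamma_n}\varepsilon b_n+e_n,\qquad\|e_n\|\le\varepsilon^2\le\frac{\gamma_n\varepsilon}{\gamma_*}.$$
The weights $\gamma_nP_N/P_{n+1}$, $0\le n<N$, have sum $1-P_N$. Iterating the recursion therefore yields a convex combination $\bar b_k\in\mathcal R$ of the $b_n$ such that
$$\|s_k-(1-P_N)\bar b_k\|\le\varepsilon P_N\|\xi_0\|+\varepsilon^2/\gamma_*=O(\varepsilon^2).$$
Since $P_N\le\varepsilon^4$, the sequence $\{\bar b_k\}$ is bounded and
$$\|s_k-\bar b_k\|=O(\varepsilon_k^2).\tag{3.9}$$

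(b) Put $d_k=\|\bar b_k-v\|$. By (3.8) and (3.9), there is $K_1>0$ such that
$$\|\bar b_k\|^2-\|v\|^2\le K_1\varepsilon_k(d_k+\varepsilon_k).$$
If $v=0$, the left side is $d_k^2$, so $d_k=O(\varepsilon_k)$.

If $v\ne0$, put $K_2=K_1/\|v\|$. Since $\|\bar b_k\|+\|v\|\ge2\|v\|$, we have
$$2(\|\bar b_k\|-\|v\|)\le K_2\varepsilon_k(d_k+\varepsilon_k).$$
Lemma 2.3 with $t=(1+K_2)\varepsilon_k$ now gives
$$\varepsilon_kd_k\le2\|\bar b_k\|\,\rho_E\big((1+K_2)\varepsilon_k\big)+K_2\varepsilon_k^2 .$$
Hence $d_k=O(\omega(\varepsilon_k))$. In both cases (3.9) completes the proof.

(c) Part (a) applies to every point of the graph of $M$. By Lemma 2.1, $\limsup\|s_k\|\le\|v\|$. Since $\bar b_k\in\mathcal R$, (3.9) gives $\|\bar b_k\|\to\|v\|$. Lemma 2.3 then yields
$$\limsup\|\bar b_k-v\|\le2\|v\|\rho_E(t)/t\qquad\text{for every }t>0.$$
Let $t\downarrow0$ and use (3.9). ∎

**Lemma 3.6.** *Let $A$ be monotone on $C$. For a regular run, choose by Lemma 2.1 a point $\zeta\in C$ with $s-\varepsilon J\zeta\in M\zeta$. Then*
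$$\sqrt c\,\|\xi_N-\zeta\|\le\varepsilon^2(1+\|\zeta\|)+K\varepsilon,$$
*and $\varepsilon\|\zeta\|\le\|s-a\|+2\varepsilon\|p\|$ whenever $a\in Mp$.*

*Proof.* Apply Lemma 3.4 to the Minty pair $(\zeta,s-\varepsilon J\zeta)$. Here $Q=V(\zeta,J\zeta)=0$, which gives the first inequality.

For the second, monotonicity gives $\langle\zeta-p,s-a-\varepsilon J\zeta\rangle\ge0$. With $t=\varepsilon\|\zeta\|$, $t'=\varepsilon\|p\|$ and $m=\|s-a\|$, this implies $t(t-t')\le m(t+t')$. That inequality fails if $t>m+2t'$. ∎

**Lemma 3.7.** *Let $A-f$ be admissible. Select one step from each of a sequence of runs whose data satisfy $\varepsilon\to0$ and $s\to f$. If the selected points $\xi_n$ are bounded, so are the selected points $y_n$. If in addition the selected $\Delta_n$ tend to zero, then every weak cluster point of these $y_n$ lies in $S_f$.*

*Proof.* The points $w_n$ are bounded by Step 1. The points $y_n$ are then bounded by (A2), (P4) and (P1). The vector $f_n=Ay_n+\nu_n/\lambda_n$ belongs to $My_n$, and
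$$f_n=s+Ay_n-Aw_n+\frac{Jw_n-Jy_n}{\lambda_n}-\varepsilon Jy_n .$$
If $\Delta_n\to0$, then $w_n-y_n\to0$. By (A2) and the uniform continuity of $J$ on bounded sets, $f_n\to f$. Now apply Lemma 2.4. ∎

We can now prove the main theorem.

**Theorem 3.8.** *Suppose that Assumption 3.1 holds, and let $\{s_k\}$ and $\{x_k\}$ be generated by Algorithm 3.2.*

**(i)** *Suppose that $A-v$ is admissible, $S_v\ne\emptyset$ and (3.1) holds. Then $\|s_k-v\|=O(\omega(\varepsilon_k))$, and $\{x_k\}$ converges strongly to the element $x^\dagger$ of least norm in $S_v$. The iterates $\xi_n$ of all the second runs, listed in order, also converge strongly to $x^\dagger$.*

**(ii)** *Suppose that $A$ is monotone on $C$. Then $s_k\to v$, and there are $\zeta_k\in C$ and $a_k\in M\zeta_k$ such that*
$$\|x_k-\zeta_k\|\to0,\qquad a_k\to v.$$
*In particular, $\operatorname{res}(\zeta_k)\to\inf\operatorname{res}$. If $S_v=\emptyset$, then $\|x_k\|\to\infty$.*

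**(iii)** *Suppose that $A$ is admissible, and let $m_k$ be the largest norm of an iterate $\xi_n$ in the first run of stage $k$. If $VI(C,A)\ne\emptyset$, then $\{m_k\}$ is bounded. Otherwise $m_k\to\infty$.*

*Proof.* We consider only $k$ so large that both runs are regular.

(i) The set $S_v$ is nonempty, closed and convex. So $x^\dagger$ exists, is unique, and satisfies
$$\langle y-x^\dagger,Jx^\dagger\rangle\ge0\qquad(y\in S_v).\tag{3.10}$$
Since $(x^\dagger,v)$ is a Minty pair, Lemma 3.5(b) gives the stated rate. By (3.1),
$$g_k:=(s_k-v)/\eta_k\to0 .$$

Apply Lemma 3.4 to the second runs, with $p=x^\dagger$ and $Q=V(x^\dagger,g_k)$. By (3.7), $\{x_k\}$ is bounded. These points are the starting points of the second runs, so by (3.6) all iterates $\xi_n$ of the second runs lie in one bounded set.

The Minty inequality and the bound $\|x^\dagger\|^2-\|y\|^2\le2\langle x^\dagger-y,Jx^\dagger\rangle$ give, at stage $k$,
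$$G_n(x^\dagger)\le2\langle x^\dagger-y_n,Jx^\dagger-g_k\rangle-\frac{\sigma\Delta_n}{\Lambda\eta_k}.\tag{3.11}$$
Let $Q_k=\max\{0,\max_{n<N}G_n(x^\dagger)\}$, computed over the second run of stage $k$. We claim that $Q_k\to0$.

Suppose not. Then there are $d>0$ and steps, taken from infinitely many stages, at which $G_n(x^\dagger)\ge d$. The corresponding $y_n$ are bounded by Lemma 3.7, so (3.11) forces $\Delta_n=O(\eta_k)$. By Lemma 3.7 again, a subsequence of these $y_n$ converges weakly to some $y\in S_v$. Passing to the limit in (3.11) gives
$$d\le2\langle x^\dagger-y,Jx^\dagger\rangle,$$
which contradicts (3.10). This proves the claim.

Now use Lemma 3.4 with $Q=Q_k$. By (3.7), $\phi(x^\dagger,x_k)\to0$. By (3.6), every iterate of the second run of stage $k$ satisfies
$$\sqrt c\,\|\xi_n-x^\dagger\|\le\big(\phi(x^\dagger,x_{k-1})+Q_k\big)^{1/2}+K\eta_k .$$
The right side tends to zero, which proves (i).

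(ii) By Lemma 3.5(c), $s_k\to v$. Let $\zeta_k$ be the point of Lemma 3.6 for the second run, and put $a_k=s_k-\eta_kJ\zeta_k\in M\zeta_k$. For every $a$ in the range of $M$, that lemma gives
$$\limsup\eta_k\|\zeta_k\|\le\|v-a\|.$$
By Lemma 2.1, $v$ lies in the closure of this range. Hence $\eta_k\|\zeta_k\|\to0$, so $a_k\to v$. The first inequality of Lemma 3.6 then gives $\|x_k-\zeta_k\|\to0$. Also $\|v\|\le\operatorname{res}(\zeta_k)\le\|a_k\|\to\|v\|$.

If $\{x_k\}$ has a bounded subsequence, then $\{\zeta_k\}$ has a weakly convergent subsequence. Its limit lies in $S_v$ by Lemma 2.4. This proves the last assertion.

(iii) Let $p\in VI(C,A)$. Then $(p,0)$ is a Minty pair, and Lemma 3.4 applies to the first runs with $Q=\|p\|^2$. Inequality (3.7) bounds $\{q_k\}$, and (3.6) then bounds $\{m_k\}$.

Conversely, suppose that $m_k$ is bounded along a subsequence, and consider the corresponding first runs. Their points $y_n$ are uniformly bounded, as in Lemma 3.7. For each such run, Lemma 2.2 provides a point $p\in\operatorname{conv}\{y_0,\dots,y_{N-1}\}$ with $\langle y_n-p,Ap\rangle\ge0$ for all $n<N$. Pseudomonotonicity gives $\langle y_n-p,Ay_n\rangle\ge0$, and hence
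$$G_n(p)\le\|p\|^2-\frac{\sigma\Delta_n}{\Lambda\varepsilon_k}.\tag{3.12}$$
The points $p$ and the numbers $\psi_n$ are uniformly bounded. By (3.2) and (3.4),
$$\psi_{n+1}^2\le(1-\gamma_n)\psi_n^2+\gamma_n\big(G_n(p)+O(\varepsilon_k)\big).$$
Iterating gives
$$0\le P_N\psi_0^2+(1-P_N)\Big(\max_{n<N}G_n(p)+O(\varepsilon_k)\Big).$$
As $P_N\le\varepsilon_k^4$, comparison with (3.12) shows that $\min_{n<N}\Delta_n=O(\varepsilon_k)$. Select a minimizing step from each run. Lemma 3.7 with $f=0$ produces a point of $VI(C,A)$. ∎

**Corollary 3.9.** *Suppose that Assumption 3.1 and (3.1) hold.*

*(a) If $A$ is pseudomonotone and weakly sequentially continuous on $C$ and $VI(C,A)\ne\emptyset$, then $\{x_k\}$ converges strongly to the solution of least norm.*

*(b) If $A$ is monotone on $C$, then $\{x_k\}$ converges strongly to the least-norm minimizer of the residual when a minimizer exists, and $\|x_k\|\to\infty$ otherwise.*

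*Proof.* For (a), apply Theorem 3.8(i) with $v=0$. For (b), note that $A-v$ is monotone, and combine (i) and (ii). ∎

Part (a) is the conclusion of [21, Theorem 3.6], with Algorithm 3.2 in place of (1.2).

**Remark 3.10.** Take $\varepsilon_k=2^{-k}$ in Theorem 3.8(i). Then $\|q_k\|=O(2^k)$, the sequence $\{x_k\}$ is bounded, and $\eta_k\ge\varepsilon_k$ for large $k$. By (3.2) and Step 4, stage $k$ takes $O(k2^k)$ steps. In $\ell_r$ or $L^r$, $1<r\le2$, the estimate of $v$ available after $n$ evaluations of $A$ therefore has error $O\big((\log n/n)^{r-1}\big)$. For $r=2$ this agrees, up to the logarithm, with the rate in [16] for nonexpansive maps.

## 4. Examples

The examples in this section are worked out exactly. We write $x(i)$ for the coordinates of a sequence and $e_i$ for the unit vectors of $\ell_r$ and of its dual.

**Example 4.1.** Let $E$ be a Hilbert space, $C=E$ and $Ax=Tx-f$, where $T$ is bounded, linear and monotone. The points of least residual are the least-squares solutions of $Tx=f$. Under (3.1), Corollary 3.9(b) gives $x_k\to T^\dagger f$ if $f$ lies in the domain of the Moore–Penrose inverse $T^\dagger$, and $\|x_k\|\to\infty$ otherwise. Thus $x^\dagger$ is a nonlinear, constrained counterpart of $T^\dagger f$.

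**Example 4.2.** Let $C=E=\ell_r$ with $1<r\le2$, and let
$$Ax=-e_1+g\big(x(2)-1\big)e_2,\qquad g(t)=\frac t{1+t^2}.$$
This operator is Lipschitz and weakly sequentially continuous. It is not monotone, and (1.1) has no solution. Its range is $-e_1+[-\frac12,\frac12]e_2$, so $v=-e_1$. Since $g(t)$ has the sign of $t$, the operator $A-v$ is pseudomonotone, and $S_v=\{x:x(2)=1\}$. Under (3.1), Theorem 3.8(i) gives $s_k\to-e_1$ and $x_k\to e_2$.

A constant operator already shows that the coupling condition is exact in $\ell_r$.

**Theorem 4.3.** *Let $E=\ell_r$ with $1<r\le2$, and let (A3) and (A4) hold. The following are equivalent.*

*(a) $\varepsilon_k^{r-1}/\eta_k\to0$.*

*(b) Algorithm 3.2 satisfies $x_k\to x^\dagger$ for every problem such that (A1) and (A2) hold, $A-v$ is admissible and $S_v\neq\emptyset$.*

*(c) Algorithm 3.2 satisfies $x_k\to x^\dagger$ for*
$$A\equiv-e_1,\qquad C=\{x\in\ell_r:x(2)\ge1,\ x(1)+x(2)\ge3\}.$$

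*Proof.* Since $\omega(t)\le2t^{r-1}$ for $t\le 1$, Theorem 3.8(i) shows that (a) implies (b).

In the problem of (c), every normal cone of $C$ lies in the cone generated by $-e_2$ and $-e_1-e_2$. Hence
$$v=-e_1,\qquad S_v=C,\qquad x^\dagger=\tfrac32(e_1+e_2).$$
In particular, (b) implies (c).

Assume (c), and put $h=e_1-e_2\in\ell_r$. We first bound $\langle h,s_k-v\rangle$ from below. By Lemma 3.5(c), $s_k\to v$. Inequality (3.8) with $a=v$ then gives
$$\|s_k\|\le1+o(\varepsilon_k).$$
Lemma 3.6, applied to the first runs, gives $\operatorname{dist}(q_k,C)\to0$. So $q_k(2)\ge1-o(1)$. In $\ell_r$,
$$(Jx)(i)=\|x\|^{2-r}|x(i)|^{r-1}\operatorname{sgn}x(i).$$
Since $\varepsilon_k\|q_k\|=\|s_k\|\to1$, it follows for large $k$ that
$$-s_k(2)=\varepsilon_k^{r-1}\|s_k\|^{2-r}q_k(2)^{r-1}\ge(1-o(1))\,\varepsilon_k^{r-1}.$$
Using $\varepsilon_k\le\varepsilon_k^{r-1}$, we obtain
$$\langle h,s_k-v\rangle=1+s_k(1)-s_k(2)\ge1-\|s_k\|-s_k(2)\ge(1-o(1))\,\varepsilon_k^{r-1}.\tag{4.1}$$

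Now take the points $\zeta_k$ from the proof of Theorem 3.8(ii), which does not use (3.1). They satisfy
$$s_k-v-\eta_kJ\zeta_k\in N_C(\zeta_k),$$
and $\zeta_k\to x^\dagger$ by (c). For large $k$ we have $\zeta_k(2)>1$, so $N_C(\zeta_k)\subset\mathbb R(e_1+e_2)$. Every such normal vector vanishes at $h$. Since $\langle h,Jx^\dagger\rangle=0$,
$$\langle h,s_k-v\rangle=\eta_k\langle h,J\zeta_k\rangle=o(\eta_k).$$
Together with (4.1), this proves (a). ∎

## 5. Conclusion

In 2-uniformly convex and uniformly smooth spaces, a two-level form of the double inertial subgradient extragradient method extends the strong convergence theorem of [21] to variational inequalities without solutions. For Lipschitz monotone operators and parameters satisfying (3.1), it converges strongly exactly when the least residual is attained. The coupling condition is exact for this method in $\ell_r$, $1<r\le2$. We make no optimality claim over other methods.

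For nonmonotone operators, our convergence result needs pseudomonotonicity of $A-v$ and weak sequential continuity. If only $A$ is assumed admissible and (1.1) has no solution, we prove that the method detects this, but not that it minimizes the residual. That would be a different task: on $C=E$, the operator $x\mapsto g(x)f$, with $f\in E^*\setminus\{0\}$, is pseudomonotone for every positive function $g$, and its points of least residual are the global minimizers of $g$.
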